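\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Optimal Mistake Bounds for Online Graph Labeling via\\ Leave-One-Out Edge Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner predicts the binary labels of the $n$ vertices of a weighted graph one at a time,
knowing that the labeling has cut at most $\phi$. The least possible number of mistakes,
$M(\phi)$, was determined up to a constant factor for unweighted trees by Cesa-Bianchi, Gentile
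and Vitale (COLT 2009). We determine it for every weighted graph and every $\phi$. Up to
universal constants, $M(\phi)=\inf_\lambda\{\lambda\phi+N(\lambda)\}$, where $N(\lambda)$ is the
number of anchor vertices needed to make each vertex unlikely to be isolated when edges are
sampled at rate $\lambda$. The upper bound leaves out one label and the lower bound leaves out
one sampled edge. The formula gives a polynomial-time estimate that lies, up to constants,
between $M(\phi)$ and $M(2\phi)$. Together with an embedding into shallow trees, it also gives a
polynomial-time learner that makes $O(M(\phi)\log\log n)$ mistakes on every graph, and
$O(M(\phi))$ mistakes when $M(\phi)\le\log_2 n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Labels that rarely change across the edges of a graph can be predicted with few mistakes. If the
labeling has cut $\phi$, the graph perceptron makes $O(1+\phi R)$ mistakes, where $R$ is the
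resistance diameter \citep{HP06}. On a connected unweighted graph, an embedding into a path gives
$O(1+\phi\log n)$ \citep{HLP08}. Neither bound is always right. The first is exponentially too
large on a path and the second is far too large on a clique.

For unweighted trees, \citet{CGV09} characterized the optimal number of mistakes up to a constant
factor. Their extension to general graphs \citep{CGVZ13} loses logarithmic factors and replaces
the cut by a different parameter. This leaves a basic question open: which property of a weighted
graph determines the number of mistakes that a cut of size $\phi$ can cause? The answer is a
Littlestone dimension \citep{Lit88}, but that only restates the prediction game.

Our answer has a counterpart in semi-supervised learning. Building on \citet{JZ07},
\citet{Obe26} compares a regularized minimizer on a data-augmentation graph with and without one
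label, and evaluates the resulting oracle inequality at the true labeling. The error splits into a
multiple of the cut and a term governed by the number of components. We show that a split of this
kind is optimal for online prediction, provided the components are counted in a \emph{random
sample} of the edges. Sampling also allows a leave-one-out identity to be applied to an edge,
and this gives the matching lower bound.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An oracle inequality (Theorem~\ref{thm:upper}).} For every sampling rate $\lambda$, a
regularized learner makes at most $20\lambda\phi+7N(\lambda)$ mistakes.
\item \textbf{A characterization on every graph (Theorem~\ref{thm:char}).} At the best $\lambda$,
this bound is within a universal constant of $M(\phi)$. Nothing is assumed about degrees, weights,
connectivity or balance.
\item \textbf{Efficient algorithms (Theorems~\ref{thm:estimate} and~\ref{thm:efficient}).} The
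optimum can be estimated in polynomial time, up to constants and a doubling of $\phi$. A
polynomial-time learner comes within a factor $O(\log\log n)$ of it. To our knowledge, no factor
$o(\log n)$ was known for general graphs.
\end{itemize}

\paragraph{Consequences.}
(i) \emph{A static description.} The formula involves one probability for each vertex and makes no
reference to the order of the queries.
(ii) \emph{Certificates.} A rate and an anchor set certify a mistake bound, and some such
certificate is optimal up to a constant.
(iii) \emph{Percolation estimates become mistake bounds.} On the square grid, for example, the
$\log n$ in both bounds above can be removed (Section~\ref{sec:examples}).

\section{Setup and notation}\label{sec:setup}

Let $G=(V,E,w)$ be an undirected graph with $n\ge4$ vertices, at least one edge, and positive
weights. We identify a labeling with the set $S\subseteq V$ of vertices labeled $1$. Write
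$\partial S$ for the edges with exactly one end in $S$, and
\[
\cut(S)=\sum_{e\in\partial S}w_e,\qquad \Hc=\Hc_\phi=\{S\subseteq V:\cut(S)\le\phi\},\qquad\phi>0 .
\]
The cut is the Laplacian energy of the indicator $1_S$. For families of sets, let
$\mathcal A\oplus\mathcal B=\{A\triangle B:A\in\mathcal A,\ B\in\mathcal B\}$. Note that
$\cut(A\triangle B)\le\cut(A)+\cut(B)$.

\paragraph{Online protocol.}
The learner knows $G$ and $\phi$. In each round an adaptive adversary presents a new vertex, the
learner predicts its label, and the label is revealed. The revealed labels must agree with some
$S\in\Hc$. Let $M(\phi)$ be the least worst-case number of mistakes of a deterministic learner, so
that $1\le M(\phi)\le n$. Randomization can save at most a factor $2$ in expectation. In statements
about running time, $w$ and $\phi$ are rational and a biased coin costs one step.

\subsection{The sampled graph}
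Fix a rate $\lambda>0$. Let $Z_e$ be independent Poisson variables with means $\lambda w_e$, and let
$\omega=\{e:Z_e\ge1\}$. A set $T\subseteq V$ is \emph{sealed} in $\omega$ if
$\partial T\cap\omega=\emptyset$. This has probability $e^{-\lambda\cut(T)}$.

\begin{definition}[Anchors]\label{def:anchor}
A vertex $v$ is \emph{isolated from} $U\subseteq V$ if some sealed set $T\in\Hc\oplus\Hc$ contains
$v$ and is disjoint from $U$. The set $U$ is a \emph{$\delta$-anchor set} if each vertex is isolated
from $U$ with probability at most $\delta$. Let $N(\lambda)$ be the least size of a
$\frac18$-anchor set, which depends also on $\phi$, and let
\[
P(\phi)=\inf_{\lambda>0}\ \{\lambda\phi+N(\lambda)\}.
\]
\end{definition}

\noindent A vertex joined to $U$ by a path in $\omega$ is never isolated from $U$.

\subsection{The regularizer and the learner}
Let $\pi$ be a probability distribution on labelings. For a list $X$ of labeled vertices, let
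\begin{equation}\label{eq:obj}
R(X)=\min\{\KL(q\,\|\,\pi):\ q\text{ is supported on labelings that agree with }X\}.
\end{equation}
The minimizer $q_X$ is $\pi$ conditioned on agreeing with $X$, and $e^{-R(X)}$ is the probability of
that event.

\begin{definition}[Regularized learner]\label{def:alg}
Start with $X$ empty. At a vertex $v$, predict any label that has probability at least $\frac13$
under $q_X$. After a mistake, add $v$ and its label to $X$. Otherwise leave $X$ unchanged.
\end{definition}

Our main choice of $\pi$ comes from the sampled graph. Call two vertices equivalent if no sealed set
in $\Hc$ separates them, and let $\Pi(\omega)$ be the partition into equivalence classes. To draw
from $\pi_\lambda$, sample $\omega$ and label each class of $\Pi(\omega)$ by an independent fair
coin.

\begin{remark}[Sampling is efficient]\label{rem:flow}
Give capacity $\phi+1$ to the edges of $\omega$ and capacity $w_e$ to the others. A set is sealed and
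lies in $\Hc$ exactly when its boundary has capacity at most $\phi$. So $\Pi(\omega)$ can be found by
maximum-flow computations.
\end{remark}

\section{An oracle inequality via one-label stability}\label{sec:upper}

We first compare the minimizers of \eqref{eq:obj} with and without the latest label.

\begin{lemma}[One-label comparison]\label{lem:stab}
Suppose that $R(X)\le a+|X|/5$ for every list $X$ that agrees with a member of $\Hc$. Then the
learner of Definition~\ref{def:alg} makes at most $5a$ mistakes.
\end{lemma}

\begin{theorem}[Oracle inequality]\label{thm:upper}
With $\pi=\pi_\lambda$, every list $X$ that agrees with some $S\in\Hc$ satisfies
\begin{equation}\label{eq:oracle}
R(X)\le4\lambda\cut(S)+\tfrac75N(\lambda)+\tfrac15|X| .
\end{equation}
Consequently the learner makes at most $20\lambda\phi+7N(\lambda)$ mistakes.
\end{theorem}

\paragraph{Reading the bound.}
A larger rate raises the price of the cut and lowers the number of anchors. The sampled graph may
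have many small components, but the bound does not count them. It only needs each fixed vertex to be
unlikely to lie in one.

\paragraph{Proof idea.}
We evaluate the objective at the true labeling by conditioning on $S$ being sealed. This costs
$\lambda\cut(S)$ and deletes at most $\lambda\cut(S)$ sampled edges on average. The remaining cost is
one bit for each class that meets $X$. A Gomory--Hu tree charges at least half of these classes to
an anchor, a deleted edge or an isolated vertex. The proof is in Appendix~\ref{app:upper}.

\section{Leaving out an edge shows that the bound is optimal}\label{sec:lower}

The next lemma turns any good learner into a small anchor set.

\begin{lemma}[Few mistakes imply few anchors]\label{lem:anchors}
Let $0<\delta\le\frac14$ and $\lambda\phi\ge119\,M(\phi)\ln(1/\delta)$. Then there is a
$\delta$-anchor set of size at most $17M(\phi)$.
\end{lemma}

\begin{theorem}[Characterization]\label{thm:char}
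For every weighted graph and every $\phi>0$,
\[
\tfrac1{265}\,P(\phi)\ \le\ M(\phi)\ \le\ 20\,P(\phi).
\]
\end{theorem}

\paragraph{Interpretation.}
Up to a constant factor, no learner can improve on a fixed charge for anchors plus a linear charge
for the cut. The same statement holds on trees, grids and dense graphs. The geometry enters only
through the function $N$.

\paragraph{Proof idea.}
If $v$ is often isolated, the adversary conditions on the existence of a sealed set around $v$. It
then presents any vertex that could plausibly lie on either side of this set, and contradicts the
learner. Each answer reduces the probability of the conditioning event by at most a factor $4$. When
no such vertex is left, the set is essentially determined. A leave-one-out identity shows that its
boundary then carries at most half of its usual number of sampled edges. That is exponentially
unlikely in the cut, so $t$ mistakes have been forced with a cut of size $O(t/\lambda)$. The proof is
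in Appendix~\ref{app:lower}.

\section{Polynomial time costs at most a factor $\log\log n$}\label{sec:efficient}

\begin{theorem}[Estimating the optimum]\label{thm:estimate}
A randomized polynomial-time algorithm outputs a number $\widehat P$ such that, with probability at
least $1-1/n$,
\[
\tfrac1{20}M(\phi)\le\widehat P\le1600\,M(2\phi).
\]
\end{theorem}

\begin{theorem}[Efficient prediction]\label{thm:efficient}
There are randomized learners, given only $G$ and $\phi$, for which the following hold with
probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] The first makes $O(M(\phi))$ mistakes, in time $2^{O(M(\phi))}$ times a polynomial in the
input size.
\item[(ii)] The second runs in polynomial time and makes $O(M(\phi)\log\log n)$ mistakes. If
$M(\phi)\le\log_2n$, it makes $O(M(\phi))$ mistakes.
\end{enumerate}
\end{theorem}

\noindent For large $M(\phi)$, part (ii) uses the following embedding. The trees have vertex set
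$V$, but their edges need not belong to $G$.

\begin{proposition}[Shallow trees]\label{prop:trees}
Given an integer $L$, one can compute in polynomial time a distribution on polynomially many rooted
trees of depth at most $h=4\lceil\log_22n\rceil^2+1$ with the following property. If
$L\ge\max\{M(\phi),\log_2(n+1)\}$, then every $S\in\Hc$ cuts at most $6\beta L$ tree edges in
expectation, where $\beta=4480$.
\end{proposition}

\paragraph{Proof idea.}
When $M(\phi)$ is small, \eqref{eq:oracle} shows that rejection sampling from $q_X$ is fast. When it
is large, we use the trees, on which each cut edge costs $O(\log h)$ mistakes. A graph that resists
embedding into shallow trees contains many long chains of nested small cuts. An adversary could run
a binary search in each chain and force more than $M(\phi)$ mistakes. The proofs are in
Appendices~\ref{app:estimate}--\ref{app:efficient}.

\section{Related work}

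\subsection{Laplacian regularization and stability}
\citet{JZ07} and \citet{Obe26} use leave-one-out stability to bound the transductive error from
randomly placed labels. Our upper bound shares with them the comparison of two minimizers through a Bregman
divergence and the evaluation of the oracle at the true labeling. We do not use their theorems,
which concern a quadratic regularizer. Lemma~\ref{lem:stab} is also a conservative, weighted form of
the halving argument \citep{Lit88}.

\subsection{Edge sampling and percolation}
Edge sampling as a tool for studying cuts was developed by \citet{Kar99}. The distribution
$\pi_\lambda$ is a truncated version of the divide-and-color model of \citet{Hag01}. On infinite
graphs, \citet{EST25} relate uniform percolation to the number of minimal cutsets, and \citet{HST26}
derive percolation from weighted isoperimetry. Lemma~\ref{lem:anchors} is in a similar spirit, with
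a mistake bound as the hypothesis. Its search for a balanced vertex recalls the central element
theorem of \citet{LS85}.

\subsection{Tree embeddings}
The passage from one short tree for each metric to a low-congestion distribution of trees is due to
\citet{Rac08}, and we use the step sizes of \citet{GK07}. Our short tree uses moats in the manner of
\citet{GW95} and shortcuts in the manner of \citet{KRY95}. The new step is to bound its length by
$M(\phi)$.

\subsection{Closest prior results}
\citet{CGV09} give a constant-factor characterization and an efficient optimal learner for
unweighted trees. \citet{VCGZ11} treat weighted trees up to logarithmic factors. \citet{CGVZ13}
treat weighted graphs up to logarithmic factors, in terms of the expected cut of a random spanning
tree. \citet{Her08} bounds the mistakes by a covering number in the resistance metric plus a
multiple of the cut. That bound has the shape of Theorem~\ref{thm:upper}, but it is of order
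$\sqrt n$ on a path with $\phi=1$, where the optimum is of order $\log n$. \citet{FK08} bound the
mistakes by the cut times a routing congestion. \citet{HPG15} approximate a zero-temperature Ising
posterior and are optimal on trees. None of these is shown to be within a constant of $M(\phi)$ on
every graph.

\section{Examples}\label{sec:examples}

We report no experiments. The following cases, all with unit weights, illustrate the formula.

\paragraph{Components.}
Suppose $G$ has $q$ components and $\phi<1$. One anchor in each component is necessary and sufficient
at every rate, so $P(\phi)=q$. This is the component count that appears in \citet{Obe26}.

\paragraph{The path.}
Let $1\le\phi\le n$. Place anchors $\ell=\lceil n/\phi\rceil$ apart and take $\lambda=\ln(8\ell)$. By
a union bound, each vertex is joined to an anchor with probability at least $\frac78$. This recovers
the known bound $O(\phi\log(2n/\phi))$.

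\paragraph{The square grid.}
By the Peierls argument there is an absolute rate at which any two vertices of a square grid are
joined with probability at least $\frac78$. One anchor suffices, so $M(\phi)=O(1+\phi)$.

\section{Discussion}\label{sec:discussion}

\paragraph{Choosing the rate.}
Lemma~\ref{lem:anchors} shows that a rate of order $M(\phi)/\phi$ is always adequate. At this rate,
the expected number of sampled edges across a cut of size $\phi$ is of the order of the optimal
number of mistakes.

\paragraph{Limitations.}
We do not know whether the factor $\log\log n$ in Theorem~\ref{thm:efficient}(ii) can be removed. The
estimate of Theorem~\ref{thm:estimate} is loose where $M$ jumps between $\phi$ and $2\phi$, as it
does on a cycle at $\phi=1$. Theorems~\ref{thm:char} and~\ref{thm:efficient} have no such loss. The
constants are not optimized, and the exponent in the running time of
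Theorem~\ref{thm:efficient}(ii) is too large for practical use.

\clearpage
\appendix
\section{Proofs}\label{app:proofs}

Throughout, $M=M(\phi)$, and $A+u$ stands for $A\cup\{u\}$.

\subsection{Two tools: mistake trees and Gomory--Hu trees}

\paragraph{Mistake trees.}
Consider a complete binary tree whose internal nodes carry vertices of $G$, with the two edges
leaving each node marked $0$ and $1$. A family \emph{shatters} the tree if the labels along every
root-to-leaf branch agree with some member of the family. The optimal deterministic mistake bound of
a family equals the largest depth of a tree that it shatters \citep{Lit88}. The following closure
property is known \citep{ABMS20}. We include the counting argument, which follows \citet{BPS09}, to
fix the constant.

\begin{lemma}\label{lem:xor}
The optimal mistake bound of $\Hc\oplus\Hc\oplus\Hc$ is at most $17M$.
\end{lemma}

\begin{proof}
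Take a shattered tree of depth $m\ge M$. For each branch choose $S_1,S_2,S_3\in\Hc$ such that
$S_1\triangle S_2\triangle S_3$ agrees with it. For each $i$, run an optimal learner for $\Hc$ on the
vertices of the branch with the labels of $S_i$, and record the at most $M$ rounds in which it errs.
The three records determine the branch: in each round they give the three labels of the current
vertex, hence the next node. Therefore
$2^m\le\big(\sum_{i\le M}\binom mi\big)^3\le(em/M)^{3M}$. Since $2^x>(ex)^3$ for $x\ge17$, we get
$m<17M$.
\end{proof}

\paragraph{Gomory--Hu trees.}
Let a graph have nonnegative capacities, and let $Q$ be a nonempty set of vertices. There are a
partition $(V_r)_{r\in Q}$ of $V$, with $r\in V_r$, and a tree on $Q$ with the following property.
For every tree edge $rr'$, the union of the parts on one side of that edge is a minimum cut between
$r$ and $r'$. See \citet{GH61} and, for this form, \citet[Section~15.4]{Sch03}.

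\subsection{From stability to the oracle inequality (Theorem~\ref{thm:upper})}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Suppose the learner errs at $v$, whose label is $b$. Since $q_{X+v}$ is $q_X$ conditioned on that
label,
\[
\KL(q_{X+v}\,\|\,q_X)=R(X+v)-R(X)=-\ln q_X(v\text{ has label }b)\ge\ln\tfrac32>\tfrac25 .
\]
The gaps telescope from $R(\emptyset)=0$. After $m$ mistakes, $2m/5\le R(X)\le a+m/5$.
\end{proof}

Let $k_X(\omega)$ be the number of classes of $\Pi(\omega)$ that meet $X$.

\begin{lemma}[Counting classes]\label{lem:classes}
Let $U$ be a $\delta$-anchor set. For all $S,X\subseteq V$,
\[
\EE\,k_X(\omega\setminus\partial S)\le2|U|+4\lambda\cut(S)+2\delta|X| .
\]
\end{lemma}

\begin{proof}
Assume $X\ne\emptyset$ and fix $\omega$. Put $\omega'=\omega\setminus\partial S$ and
$D=\omega\cap\partial S$.

\emph{Step 1: separate the classes by a tree.} Choose $Q\subseteq X$ with one vertex from each class
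of $\Pi(\omega')$ that meets $X$. Take a Gomory--Hu tree for $Q$, using the capacities of
Remark~\ref{rem:flow} for $\omega'$. Any two vertices of $Q$ are separated by a cut of capacity at
most $\phi$. So both sides of every tree edge lie in $\Hc$ and are sealed in $\omega'$.

\emph{Step 2: keep the nodes of low degree.} At least half of the nodes of a tree have degree at
most $2$. If $r$ has degree $0$ or $1$, then $V_r$ is $V$ or a side of a tree edge. If $r$ has degree
$2$, then $V_r$ is the difference of two nested sides. In each case $V_r$ lies in $\Hc\oplus\Hc$ and
is sealed in $\omega'$.

\emph{Step 3: restore the deleted edges.} The parts are disjoint, so at most $|U|+2|D|$ of them
contain an anchor or an end of an edge of $D$. Any other part $V_r$ of degree at most $2$ is sealed
in $\omega$, and then $r$ is isolated from $U$ in $\omega$. Hence
\[
\tfrac12k_X(\omega')\le|U|+2|D|+\#\{v\in X:\ v\text{ is isolated from }U\text{ in }\omega\}.
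\]
Take expectations and use $\EE|D|\le\lambda\cut(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The set $S$ is sealed with probability $e^{-\lambda\cut(S)}$. Conditioned on this event, the sample
has the law of $\omega\setminus\partial S$, and $S$ is a union of classes because $S\in\Hc$. The
coins then agree with $S$ on $X$ with probability $2^{-k_X}$. By Jensen's inequality and
Lemma~\ref{lem:classes} with $\delta=\frac18$,
\begin{align*}
R(X)&\le\lambda\cut(S)+(\ln2)\,\EE\,k_X(\omega\setminus\partial S)\\
&\le(1+4\ln2)\,\lambda\cut(S)+(2\ln2)\,N(\lambda)+\tfrac{\ln2}4|X| .
\end{align*}
This implies \eqref{eq:oracle}, and Lemma~\ref{lem:stab} gives the mistake bound.
\end{proof}

\subsection{The matching lower bound (Theorem~\ref{thm:char})}\label{app:lower}

For $A,B\subseteq V$, let $\Ev(A,B)$ be the event that some sealed $T\in\Hc\oplus\Hc$ satisfies
$A\subseteq T\subseteq V\setminus B$. Suppose this event has positive probability. Call $u$
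\emph{balanced} if $\Ev(A+u,B)$ and $\Ev(A,B+u)$ both have probability at least
$\frac14\PP(\Ev(A,B))$. A vertex of $A\cup B$ is not balanced, since one of the two events is empty.

\begin{lemma}[Leaving out one edge]\label{lem:loo}
If $\PP(\Ev(A,B))>0$ and no vertex is balanced, then there is a set $\widehat T$ with
$A\subseteq\widehat T\subseteq V\setminus B$ and
\[
\lambda\cut(\widehat T)\le7\ln\frac1{\PP(\Ev(A,B))}.
\]
\end{lemma}

\begin{proof}
Write $\Ev=\Ev(A,B)$ and let $\widehat T=\{u:\PP(\Ev(A,B+u))<\frac14\PP(\Ev)\}$. This set contains
$A$ and is disjoint from $B$. Since no vertex is balanced, every $u'\notin\widehat T$ satisfies
$\PP(\Ev(A+u',B))<\frac14\PP(\Ev)$.

\emph{Step 1: adding a boundary edge often destroys the event.} Let $e=uu'$ with $u\in\widehat T$
and $u'\notin\widehat T$. Suppose $\omega+e\in\Ev$, with witness $T$. Then $T$ is sealed in $\omega$
and does not separate $u$ from $u'$, so $u\notin T$ or $u'\in T$. Thus $\omega$ lies in
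$\Ev(A,B+u)\cup\Ev(A+u',B)$, and $\PP(\omega+e\in\Ev)\le\frac12\PP(\Ev)$.

\emph{Step 2: leave out one sampled copy of $e$.} A Poisson variable $Z$ with mean $\nu$ satisfies
$\EE[Zg(Z)]=\nu\,\EE[g(Z+1)]$ for bounded $g$. Applying this to $Z_e$, with the other counts fixed,
gives
\[
\EE[Z_e\mid\Ev]=\lambda w_e\,\frac{\PP(\omega+e\in\Ev)}{\PP(\Ev)}\le\frac{\lambda w_e}2 .
\]

\emph{Step 3: such a deficit is unlikely.} The sum $Z=\sum_{e\in\partial\widehat T}Z_e$ is Poisson
with mean $\mu=\lambda\cut(\widehat T)$, and $\EE[Z\mid\Ev]\le\mu/2$. By Jensen's inequality,
\[
e^{-\mu/2}=\EE\,2^{-Z}\ge\PP(\Ev)\,2^{-\EE[Z\mid\Ev]}\ge\PP(\Ev)\,2^{-\mu/2}.
\]
Hence $\ln(1/\PP(\Ev))\ge\frac12(1-\ln2)\mu\ge\mu/7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
By Lemma~\ref{lem:xor}, some deterministic learner makes at most $17M$ mistakes on
$\Hc\oplus\Hc\oplus\Hc$. We play against it in episodes and make every prediction wrong.

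\emph{Step 1: the invariant.} Between episodes, let $U$ be the set of vertices presented so far. We
maintain a set $Y$ that agrees with all our answers, with
\begin{equation}\label{eq:inv}
|U|\le17M,\qquad\lambda\cut(Y)\le7|U|\ln(1/\delta).
\end{equation}
Initially $U=Y=\emptyset$. By the hypothesis on $\lambda$, \eqref{eq:inv} implies $Y\in\Hc$.

\emph{Step 2: an episode.} If $U$ is a $\delta$-anchor set, we are done. Otherwise choose $v$ with
$\PP(\Ev(\{v\},U))>\delta$, and note that $v\notin U$. Start with $A=\emptyset$ and $B=U$. Whenever
we present a vertex $u$, we answer the opposite of the prediction. We put $u$ in $B$ if the answer
is $1_Y(u)$, and in $A$ otherwise. All answers so far then agree with $Y\triangle T$ for every $T$
with $A\subseteq T\subseteq V\setminus B$.

First present $v$. If it goes to $B$, end the episode and put $\widehat T=\emptyset$. If it goes to
$A$, keep presenting a vertex that is balanced for the current pair $(A,B)$ until there is none.
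After $t$ presentations in this episode, $\PP(\Ev(A,B))\ge\delta\,4^{-(t-1)}\ge\delta^t$. At the end,
let $\widehat T$ be the set from Lemma~\ref{lem:loo}. In both cases
$\lambda\cut(\widehat T)\le7t\ln(1/\delta)$, where $t$ is the length of the episode.

\emph{Step 3: the invariant is restored.} At the end of the episode some $T\in\Hc\oplus\Hc$
satisfies $A\subseteq T\subseteq V\setminus B$. In the first case take $T=\emptyset$, and in the
second use $\PP(\Ev(A,B))>0$. All answers agree with $Y\triangle T\in\Hc\oplus\Hc\oplus\Hc$, and all
predictions were wrong, so $|A\cup B|\le17M$. Replace $U$ by $A\cup B$ and $Y$ by
$Y\triangle\widehat T$. Then \eqref{eq:inv} holds again, by subadditivity of the cut.

Each episode enlarges $U$. The process therefore stops, at a $\delta$-anchor set of size at most
$17M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorem~\ref{thm:upper} gives $M\le20P(\phi)$. Since $119\ln8<248$, Lemma~\ref{lem:anchors} applies
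with $\delta=\frac18$ and $\lambda=248M/\phi$. It gives $P(\phi)\le248M+17M=265M$.
\end{proof}

\subsection{Estimating the optimum (Theorem~\ref{thm:estimate})}\label{app:estimate}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Say that $v$ is \emph{cut off} from $U$ if some sealed set in $\Hc_{2\phi}$ contains $v$ and is
disjoint from $U$. For a given $\omega$, one maximum-flow computation decides this, as in
Remark~\ref{rem:flow}.

\emph{Step 1: the algorithm.} For each power of two $L$ with $1\le L\le500n$, set $\lambda=L/\phi$
and scan the vertices once, starting from $U=\emptyset$. Estimate by sampling the probability that
the current vertex is cut off from $U$, and add it to $U$ if the estimate exceeds $\frac3{32}$.
Output the least value $\widehat P$ of $L+|U|$. With $O(\log n)$ fresh samples for each estimate,
all estimates are within $\frac1{32}$ with probability at least $1-1/n$. Assume that they are.

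\emph{Step 2: the output is not too small.} Enlarging $U$ can only lower the probability of being
cut off, so each vertex is cut off from the final $U$ with probability at most $\frac18$. Since
$\Hc\oplus\Hc\subseteq\Hc_{2\phi}$, this $U$ is a $\frac18$-anchor set. Hence
$\widehat P\ge P(\phi)\ge M/20$.

\emph{Step 3: the output is not too large.} Let $M'=M(2\phi)$, and consider the power of two with
$250M'\le L<500M'$. Then $2\lambda\phi\ge119M'\ln64$. For the budget $2\phi$,
Lemma~\ref{lem:anchors} gives a $\frac1{64}$-anchor set $U^*$ of size at most $17M'$. In a fresh
sample, each vertex of $U$ is cut off from its predecessors in $U$ with probability at least
$\frac1{16}$. The vertices for which this happens lie in distinct classes of the partition $\Pi$ for
the budget $2\phi$. Lemma~\ref{lem:classes}, for that budget and with $S=\emptyset$ and $X=U$, gives
\[
\tfrac1{16}|U|\le2|U^*|+\tfrac1{32}|U| .
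\]
So $|U|\le64|U^*|\le1088M'$, and $\widehat P\le1600M'$.
\end{proof}

\subsection{Shallow trees (Proposition~\ref{prop:trees})}\label{app:trees}

Rescale the weights so that $\phi=L$. This changes neither $\Hc$ nor $M$. The constructions below
run in polynomial time for every $L$. In the estimates we assume $L\ge\max\{M,\log_2(n+1)\}$.

\begin{lemma}[One tree for each metric]\label{lem:metric}
Let $d\le1$ be a metric on $V$, and write $d_e$ for the distance between the ends of $e$. One can
compute in polynomial time a rooted tree on $V$ of depth at most $h$ and total length at most
$\beta\big(L+\sum_ew_ed_e\big)$.
\end{lemma}

\begin{proof}
Put $J=\lceil\log_22n\rceil$, $s=\lceil\log_2J\rceil+1$, $\Lambda=2^s\le4J$ and $r_j=2\Lambda^{-j}$.
Choose $W_0\subseteq\dots\subseteq W_J$, where $W_j$ is a maximal set with pairwise distances at
least $r_j$. Then $W_0$ is a single vertex, and every vertex is at distance less than $r_j$ from
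$W_j$. For $1\le j\le J$, let $F_j$ be a shortest spanning forest of $W_j$ in which each component
contains exactly one point of $W_{j-1}$. Steps 1--4 bound its length $d(F_j)$ for a fixed $j$.

\emph{Step 1: reduce to counting components.} Join two points of $W_j$ if their distance is less
than $t$, and let $c(t)$ be the number of components disjoint from $W_{j-1}$. Kruskal's algorithm,
with $W_{j-1}$ contracted, gives $d(F_j)=\int_0^\infty c(t)\,dt$. The function $c$ is nonincreasing,
constant on $(0,r_j]$, and zero from $r_{j-1}$ on. Hence
\begin{equation}\label{eq:kruskal}
d(F_j)\le2\sum_{t\in\mathcal D}t\,c(t),\qquad\mathcal D=\{r_j,2r_j,4r_j,\dots,r_{j-1}/2\}.
\end{equation}
Fix $t\in\mathcal D$. For a component $C$ counted by $c(t)$ and for $\rho\in[t/4,t/2)$, define
\[
S_C(\rho)=\{u\in V:d(u,C)\le\rho\},\qquad
x_C(\rho)=\sum_{e\in\partial S_C(\rho)}\frac{w_e}{\kappa_j(e)},
\]
where $\kappa_j(e)=1+\max\{0,\log_2(r_j/d_e)\}$. Distinct components are at distance at least $t$,
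so sets belonging to distinct components are disjoint. Call $C$ \emph{thin} if
$\int_{t/4}^{t/2}x_C(\rho)\,d\rho<t/112$.

\emph{Step 2: a thin component gives a chain of small cuts.} Let $C$ be thin. Call the set
$S_C(\rho)$ \emph{good} if $x_C(\rho)\le\frac1{14}$. Each set $S$ of this form arises from an
interval of values of $\rho$, whose length we denote by $\gamma(S)$. By Markov's inequality, the
lengths of the good sets sum to at least $t/8\ge r_j/8$.

We claim that for some integer $b\ge1$, at least $2^b-1$ good sets have $\gamma(S)\ge r_j2^{-6b}$.
Otherwise no good set has $\gamma(S)\ge r_j2^{-6}$, and the lengths sum to at most
\[
\sum_{b\ge2}2^b\,r_j2^{-6(b-1)}=\tfrac2{31}r_j<\tfrac18r_j .
\]
Let $b_C$ be such an integer. By the triangle inequality, every $e\in\partial S$ has
$d_e\ge\gamma(S)$. So for each of these $2^{b_C}-1$ sets we have $\kappa_j(e)\le7b_C$ on
$\partial S$, and therefore $\cut(S)\le b_C/2$. The sets are nested, distinct and nonempty, so
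$b_C\le\log_2(n+1)\le L$. Together with $\emptyset$ they form a chain of $2^{b_C}$ sets. By binary
search, an adversary can force $b_C$ mistakes on this chain while presenting only vertices of its
largest set.

\emph{Step 3: at most $L$ components are thin.} Otherwise we could select thin components with
$L<\sum_Cb_C\le2L$. A union of one set from each of their chains has cut at most
$\sum_Cb_C/2\le\phi$. The chains lie in disjoint sets of vertices, so the binary searches can be run
one after another. This forces more than $L\ge M$ mistakes, a contradiction. It follows that
\begin{equation}\label{eq:count}
t\,c(t)\le Lt+112\sum_C\int_{t/4}^{t/2}x_C(\rho)\,d\rho .
\end{equation}

\emph{Step 4: sum over $t$.} Suppose $e\in\partial S_C(\rho)$, and let $u$ be its end in
$S_C(\rho)$. Since $\rho<t/2$, we have $d(u,C)=d(u,W_j)$. Thus
$d(u,W_j)\le\rho<d(u,W_j)+d_e$, and also $\rho<r_{j-1}$. The pair $(u,\rho)$ determines $t$ and $C$.
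So, over both ends of $e$ and all $t$ and $C$, the edge $e$ contributes to the integrals for a total
length of at most $2\min\{d_e,r_{j-1}\}$. By \eqref{eq:kruskal} and \eqref{eq:count},
\begin{equation}\label{eq:forest}
d(F_j)\le2Lr_{j-1}+448\sum_ew_e\,\frac{\min\{d_e,r_{j-1}\}}{\kappa_j(e)} .
\end{equation}

\emph{Step 5: sum over $j$.} Fix $e$, and let $i\le J$ be the largest index with $r_i>d_e$. The
fractions in \eqref{eq:forest} with $j\ge i+2$ sum to at most $2d_e$, by a geometric series. Those
with $j\in\{i,i+1\}$ are at most $d_e$ each. For $j=i-a$ with $a\ge1$ we have $\kappa_j(e)>sa$, so
these fractions sum to at most $d_e(1+\ln J)/s\le d_e$. Since $\sum_jr_{j-1}\le4$,
\[
\sum_{j=1}^Jd(F_j)\le8L+2240\sum_ew_ed_e .
\]

\emph{Step 6: make the tree shallow.} Root $F_j$ at $W_{j-1}$, and let $f$ be its number of edges.
Group its non-root vertices into $\Lambda$ groups by depth modulo $\Lambda$, and take a smallest
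group, which may be empty. Replace the parent of each vertex in that group by its nearest point of
$W_{j-1}$. Every point of $W_j$ is now within $\Lambda$ steps of $W_{j-1}$. The added length is at
most $(f/\Lambda)r_{j-1}=fr_j\le d(F_j)$, because all edges of $F_j$ have length at least $r_j$.

Finally, attach each vertex outside $W_J$ to its nearest point of $W_J$, at total cost at most
$nr_J\le1$. The union of these forests is a tree of depth at most $J\Lambda+1\le h$. Its length is at
most $16L+1+4480\sum_ew_ed_e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trees}]
\emph{Step 1: route the trees.} Regard each $e\in E$ as a resource of capacity $c_e=w_e$, and add one
more resource $*$ of capacity $c_*=L$. Let $m=|E|+1$. We route each tree edge either along a path of
$G$ between its ends or through $*$. Let $\operatorname{load}(e)$ be the number of tree edges that use
the resource $e$.

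Given positive numbers $z_e$, put $\ell_e=z_e/c_e$ and apply Lemma~\ref{lem:metric} to
$d=\min\{1,\operatorname{dist}_\ell/\ell_*\}$, where $\operatorname{dist}_\ell$ is the shortest-path
distance in $G$. Route tree edges of length less than $1$ along shortest paths, and the others
through $*$. With sums over all resources,
\begin{equation}\label{eq:route}
\sum_e\operatorname{load}(e)\,\ell_e\le\beta\sum_ez_e .
\end{equation}

\emph{Step 2: multiplicative weights.} Start with $z_e=1$ and $y_e=0$. In each iteration, compute a
routed tree as above and give it the weight $\alpha=\min_ec_e/\operatorname{load}(e)$. Put
$\xi_e=\alpha\operatorname{load}(e)/c_e\in[0,1]$. Add $\xi_e$ to $y_e$ and multiply $z_e$ by
$1+\xi_e$. Stop once $\max_ey_e\ge2\log_2m$. Some $\xi_e$ equals $1$ in each iteration, so there are
$O(m\log m)$ iterations.

Let $\sigma$ be the sum of the weights $\alpha$. By \eqref{eq:route}, an iteration multiplies
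$\sum_ez_e$ by at most $1+\alpha\beta$. Since $2^\xi\le1+\xi$ on $[0,1]$, we get
$2^{y_e}\le z_e\le m\exp(\beta\sigma)$. With the stopping rule, this gives
$\max_ey_e\le2\beta\sigma/\ln2\le3\beta\sigma$.

\emph{Step 3: count cut edges.} Choose each tree with probability $\alpha/\sigma$. Then
$\EE\operatorname{load}(e)\le3\beta c_e$. A tree edge cut by $S$ is routed through $*$ or through an
edge of $\partial S$. The expected number of such tree edges is at most
$3\beta(L+\cut(S))\le6\beta L$.
\end{proof}

\subsection{The efficient learners (Theorem~\ref{thm:efficient})}\label{app:efficient}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Both learners run in phases $L=1,2,4,\dots$. Each phase starts with an empty list and ends when its
number of mistakes exceeds an allowance. There are two kinds of phase.

\emph{Step 1: sampling phases.} Use $\pi_\lambda$ with $\lambda=250L/\phi$ and the allowance $5120L$.
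In each round, draw $\lceil C_0e^{2048L}\ln n\rceil$ fresh samples from $\pi_\lambda$, where $C_0$ is
a large absolute constant. Predict the majority label among the samples that agree with $X$, breaking
ties arbitrarily.

Suppose $L\ge M$. Lemma~\ref{lem:anchors} gives $N(\lambda)\le17L$, so \eqref{eq:oracle} gives
$R(X)\le1024L+|X|/5$. During the phase $|X|\le5120L$, so a sample agrees with $X$ with probability at
least $e^{-2048L}$. The samples that agree are independent draws from $q_X$. By Chernoff bounds,
conditionally on the past, the predicted label has $q_X$-probability at least $\frac13$ except with
probability $n^{-2}$. If no round fails in this way, Lemma~\ref{lem:stab} shows that the allowance is
never exceeded.

\emph{Step 2: tree phases.} Here $L>2\log_2n\ge\log_2(n+1)$. Define $\pi$ as follows. Draw a tree
from Proposition~\ref{prop:trees}, label its root by a fair coin, and flip the label along each edge
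independently with probability $p=1/(10h)$. The marginals of $q_X$ can be computed exactly in
polynomial time, by dynamic programming on each tree. Run the learner of Definition~\ref{def:alg} with
the allowance $5a$, where $a=\ln2+6\beta L\ln(10h)=O(L\log\log n)$.

Suppose $L\ge M$, and let $X$ agree with $S\in\Hc$. Fix a tree in which $S$ cuts $k$ edges. The random
labeling agrees with $X$ if the root is labeled correctly, these $k$ edges flip, and no other edge on
a path from $X$ to the root flips. This has probability at least
\[
\tfrac12\,p^k(1-p)^{h|X|}\ge\tfrac12\,p^k\big(\tfrac9{10}\big)^{|X|}.
\]
Jensen's inequality over the tree and $\EE k\le6\beta L$ give $R(X)\le a+|X|/5$. By
Lemma~\ref{lem:stab}, the allowance is never exceeded.

\emph{Step 3: combine the phases.} Let $L^*<2M$ be the first power of two that is at least $M$. There
are at most $n$ rounds, so with probability at least $1-1/n$ no phase after $L^*$ is reached. The
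allowances grow at least geometrically, so the total number of mistakes is of the order of the
allowance of phase $L^*$.

For (i), use only sampling phases. This gives $O(M)$ mistakes, and the running time follows from
Remark~\ref{rem:flow}. For (ii), use sampling phases while $L\le2\log_2n$ and tree phases afterwards.
Every phase then runs in polynomial time, and the number of mistakes is $O(M\log\log n)$. If
$M\le\log_2n$, then phase $L^*$ is a sampling phase and the number of mistakes is $O(M)$.
\end{proof}

\end{document}
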